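# Investment and Pricing with Competing Cognitive Operators: When Spectrum Sensing Hurts the Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cognitive operator obtains cheap but uncertain bandwidth by sensing, leases more at a fixed unit cost, and resells both. Duan, Huang and Shou showed that users always benefit when a monopolist senses, and left competition open. We show that competition can reverse this conclusion. In our game the sensing results become public, all operators lease, and they then compete in prices under efficient rationing. Demand has increasing elasticity, as it does for Shannon-rate users, and the sensing yields have any joint distribution. We assume that either one operator can sense, or the sensing bands together do not exceed the revenue-maximizing quantity. As the number of lease-only operators grows, all equilibria obey one threshold, including those with randomized leases. If demand is elastic at the leasing cost, users lose nothing in the limit. If it is inelastic, they lose exactly when some operator's sensed bandwidth, as a share of competitive demand, exceeds the elasticity. With one cognitive operator we find the limiting loss in closed form. It can exceed 20% of the users' payoff in the high SNR model, and approach 100% for other demands.

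**Keywords:** Cognitive radio, spectrum sensing, spectrum leasing, operator competition, Bertrand–Edgeworth game, subgame perfect equilibrium.

## 1 Introduction

A secondary operator has two sources of spectrum. It can lease bandwidth from a spectrum owner, which is reliable and expensive. It can also sense a licensed band and use the idle part, which is cheap and uncertain. A central argument for allowing sensing is that the saving reaches the users.

Duan, Huang and Shou [1] made this argument precise for a monopolist who senses, then leases, and then sets a price. Its price is nonincreasing in the sensing result, so users never lose from sensing. They listed competition among operators as an open problem. One might expect competition to pass even more of the saving to the users.

In this paper we study that game with $m$ *cognitive* operators, who can sense and lease, and $N$ *traditional* operators, who can only lease. The difficulty is that a good sensing result destroys the pure price equilibrium. The operators then randomize their prices, and their payoffs have no known general formula. We avoid the need for one: the payoff of a single suitably chosen operator, together with lower bounds for the others, controls the whole market.

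Our results assume efficient rationing, increasing demand elasticity, and either $m=1$ or limited sensing bands (Section 2.2). Let $c$ be the leasing cost, $D(c)$ the demand at that price, and $\eta(c)$ its elasticity.

- *A threshold for all equilibria.* As $N\to\infty$, the market without sensing becomes competitive at price $c$. If $\eta(c)\ge1$, sensing costs the users nothing in the limit. If $\eta(c)<1$, they lose exactly when some operator's sensed bandwidth exceeds $\eta(c)D(c)$ (Theorem 2).
- *Operators choose to cross the threshold.* If $\eta(c)<1$ and $N$ is large, an operator with a wide enough band and a low enough sensing cost crosses it with positive probability. Every user is then worse off in expectation than if sensing were banned (Theorems 3 and 7).
- *Size of the loss.* For $m=1$ we obtain the limiting loss and the law of the marginal price. When $\eta(c)<1$, a better sensing result weakly raises this price and lowers the bandwidth in use. For $m\ge2$ we obtain two-sided bounds on the loss.
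- *Finite markets.* Section 4.1 gives three finite-market results. One shows that, in the high SNR model with deterministic leases, a large sensing result can hurt the users with only four operators.

Section 2 describes the model, and Section 3 solves it backwards. Section 4 summarizes the equilibria, Section 5 evaluates the effect on users, and Section 6 concludes. The longer proofs are in the appendices.

### 1.1 Related Work

The model of [1] has been extended to dynamic control [2] and behavioral preferences [3], in both cases with one operator. Reference [4] studies two operators who lease but do not sense, and restricts their leases so that a pure price equilibrium exists. Nguyen et al. [5] show that unlicensed spectrum can reduce welfare through congestion. Their consumer surplus falls only with heterogeneous congestion preferences. Our users impose no congestion on each other.

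Without sensing, our game is that of Kreps and Scheinkman [6], extended to oligopoly in [7]. For concave demand, the largest firm's payoff and the range of equilibrium prices are known [6]–[8]. It is also known that smaller firms can earn more per unit of capacity [8], [9]. Theorem 1 is a version of these facts, which we prove because our demand need not be concave. Allen and Hellwig [10] study competitive limits with exogenous capacities. Allen et al. [11] let an incumbent commit to capacity before a single entrant. The price tail $c/p$ in Theorem 2 is the break-even condition for capacity that may go unsold, familiar from Prescott [12] and from Montez and Schutz [13]. Our contribution is the analysis of the leasing and sensing stages, and the resulting threshold for harm.

## 2 Network Model

### 2.1 Background on Sensing and Leasing

Operators $1,\dots,m$ are cognitive. Operator $j\le m$ senses a bandwidth $B_j\le\bar B_j$ of its own service band at unit cost $s_j>0$, and obtains $x_j=\alpha_jB_j$. The realization factors $\alpha_j\in[0,1]$ have any joint distribution. The $N$ traditional operators have $x_j=0$. Every operator can lease any amount at unit cost $c>0$.

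### 2.2 Notations and Assumptions

**Table 1. Key notations**

| Symbol | Meaning |
|---|---|
| $x=\max_jx_j$, $X=\sum_jx_j$ | Largest and total sensed bandwidth |
| $k_j$ | Operator $j$'s sensed plus leased bandwidth |
| $M=\max_jk_j$, $T=\sum_jk_j$, $K=T-M$ | Largest, total and remaining bandwidth |
| $D(p)$, $P(q)$ | Demand and its inverse, with $P(q)=0$ for $q\ge D(0+)$ |
| $R(p)=pD(p)$, $\eta(p)=-pD'(p)/D(p)$ | Revenue and elasticity |
| $S(p)=\int_p^\infty D$, $W(q)=\int_0^qP$ | Users' payoff at price $p$, and gross utility of $q$ |

As in [1], user $i$ has a wireless characteristic $g_i$, and $G=\sum_ig_i$. Bandwidth $w$ gives it the rate $w\ln(1+g_i/w)$, or $w\ln(g_i/w)$ in the high SNR model. Its payoff is its rate minus its payment, so its demand is $(g_i/G)D(p)$. We allow any total demand $D$ with the following property.

**Assumption 1.** $D$ is positive and $C^2$ on $(0,\infty)$. Its elasticity is positive and strictly increasing, and $\eta(p_m)=1$ for some $p_m$.

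In the high SNR model, $D(p)=Ge^{-1-p}$ and $\eta(p)=p$. With the exact rate, put $y=\mathrm{SNR}/(1+\mathrm{SNR})$. Then $p=-\ln(1-y)-y$ and $D=G(1-y)/y$, so $\eta=p/y^2=\sum_{n\ge2}y^{n-2}/n$. Both models therefore satisfy Assumption 1.

Since $R'=D(1-\eta)$, revenue is strictly concave and increasing up to $p_m$, and decreasing afterwards. It vanishes at $0$ and $\infty$, and $S(0)<\infty$. Write $R_m=R(p_m)$.

**Assumption 2.** Either (A) $m=1$, with $\bar B_1\le\infty$, or (B) $m$ is arbitrary and $\sum_j\bar B_j\le D(p_m)$.

In the high SNR model $D(p_m)=Ge^{-2}$, so (B) keeps the sensed supply in the conservative supply regime of [1]. Both assumptions hold throughout.

### 2.3 A Four-stage Game

In Stage I the cognitive operators choose sensing amounts, and the results become public. In Stage II all operators choose leases, which also become public. In Stage III they post prices, and in Stage IV the users buy. Moves within a stage are simultaneous and may be randomized. *Equilibrium* means subgame perfect equilibrium.

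We allow a channel width $\delta\ge0$. If $\delta>0$, all amounts are multiples of $\delta$ and each $x_j$ is rounded down. Stages I and II then have finitely many undominated actions, so an equilibrium exists by Theorem 1 and Nash's theorem. The case $\delta=0$ is the continuous model. In every limit $N\to\infty$, we fix $m$ and allow any sequence $\delta_N\to0$, including $\delta_N=0$.

## 3 Backward Induction of the Four-stage Game

### 3.1 Spectrum Allocation in Stage IV

Users buy from the cheapest operator first. An oversubscribed operator scales all requests by the same factor, and users top up from the next operator. Operators with equal prices share sales in proportion to their bandwidths. This is the efficient rationing rule.

All requests are proportional to $g_i$. Hence all users get the same SNR, and user $i$ gets the fraction $g_i/G$ of the total payoff $U$. Let $Z(p)$ be the bandwidth priced at most $p$. The bandwidth sold and the payoff are

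$$Q=\sup_p\min\{D(p),Z(p)\},\qquad U=\int_0^\infty\min\{D,Z\}\,dp=W(Q)-\text{total revenue}.\tag{1}$$

We call $P(Q)$ the *marginal price*. If any sale occurs at price $p$, then $Q\le D(p)$. In particular, total revenue is at most $R_m$.

### 3.2 Equilibrium Pricing in Stage III

We ignore operators with no bandwidth in this stage. A largest operator can secure

$$\Pi(M,K)=\max_p\,p\min\{M,(D(p)-K)^+\}=\max_{0\le q\le M}qP(q+K)$$

by serving the residual demand. Let $\bar p$ be a maximizing price. Define

$$\psi=\Pi/M,\qquad \phi=\max\{\psi,R^{-1}(\Pi)\},$$

where $R$ is inverted on $[0,p_m]$. The *floor price* $\phi$ is the least solution of $H_M(p)=\Pi$, where $H_M(p)=p\min\{M,D(p)\}$. Finally, put $r_j=\psi$ if $k_j=M$, and $r_j=\phi$ otherwise.

**Lemma 1.**

(i) If $\Pi>0$, then $\bar p$ is unique. If $P(T)>0$ and $M\le\eta(P(T))T$, then $\phi=\bar p=P(T)$. If $0<\phi<\bar p$, then $R'(\bar p)=K>0$, so $\bar p<p_m$.

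(ii) $\phi$ and $\psi$ are nonincreasing in $M$ and $K$, and strictly decreasing in $K$ where positive. With $\phi(0,K)=\bar p(0,K)=P(K)$, the map $\phi:[0,\infty)\times[0,\infty]\to[0,\infty]$ is continuous. So is $\bar p$ where $\phi>0$.

(iii) $r_j$ is continuous and nonincreasing in $k_j$. Also $r_j\le\phi$, with equality if $k_j\le D(p_m)$.

(iv) For all $a,\beta,\bar M>0$ there is $h>0$ with the following property. If $M\le\bar M$ and $r_j\ge a$, then lowering $k_j$ by $d$ to a value at least $\beta$ raises $r_j$ by at least $hd$.

Let $\rho_j$ be operator $j$'s expected revenue divided by $k_j$.

**Theorem 1.** *Every pricing subgame has an equilibrium, and every equilibrium has the following properties.*

*(a) $\rho_j\ge r_j$ for all $j$, and $k_i\le k_j$ implies $\rho_i\ge\rho_j$.*

*(b) If $\Pi>0$, all prices lie in $[\phi,\bar p]$.*

*(c) $\rho_j=r_j$ if at most one operator is strictly larger than $j$. The same holds if the strictly larger operators together hold at most $D(p_m)$, or less than $D(\phi)$.*

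Both results are proved in Appendix A.

### 3.3 Equilibrium Leasing in Stage II

Define

$$x_{th}=\eta(c)D(c),\qquad \hat x=\min\{x,D(c)\}.$$

For $c<p_m$, let

$$\tau(x)=\max_{c\le p\le p_m}\Big\{D(p)+\hat x\Big(1-\frac cp\Big)\Big\}.\tag{2}$$

The maximand has derivative $(c\hat x-\eta(p)R(p))/p^2$, and $\eta R$ is strictly increasing on this interval. So the maximizer $p_h(x)$ is unique. If $x\le x_{th}$, then $p_h=c$ and $\tau=D(c)$. If $x>x_{th}$, then $p_h\in(c,p_m)$ solves $\eta(p_h)R(p_h)=c\hat x$, and $\tau>D(c)$. Put

$$\Delta_-(x)=c\,[\tau-D(c)],\qquad \Delta_+(x)=c\,[\tau-D(p_h)]=c\hat x\Big(1-\frac c{p_h}\Big).\tag{3}$$

Both functions are continuous and nondecreasing, and both are positive exactly when $x>x_{th}$.

**Theorem 2.** *Let $N\to\infty$, and let the sensing results converge to $(x_1,\dots,x_m)$. Take any equilibrium of each leasing subgame.*

*(a) If $c\ge p_m$, all prices converge in probability to $p^*=\min\{c,\max\{P(X),p_m\}\}$, and $EU\to S(p^*)$.*

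*(b) If $c<p_m$, then $(M,K,\phi,\bar p)\to(x,\tau-\hat x,c,p_h)$ in probability. Cognitive operator $j$'s expected profit before sensing costs tends to $c\min\{x_j,D(c)\}$. The traditional operators' total expected profit tends to zero. Every limit point of $S(c)-EU$ lies in $[\Delta_-(x),\Delta_+(x)]$.*

*(c) If $c<p_m$ and $m=1$, then $S(c)-EU\to\Delta_+(x)$. The marginal price converges in distribution to the law on $[c,p_h]$ that exceeds each $p\in[c,p_h)$ with probability $c/p$.*

The proof is in Appendix B. The idea is that entry continues until the floor price falls to $c$. An operator holding more than $x_{th}$ would rather serve the residual demand at a high price than sell everything at $c$. Its floor price reaches $c$ only after the others have leased more than the market can absorb. They break even by charging more for what they do sell. The users thus pay for $\tau>D(c)$ units and receive at most $D(c)$.

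### 3.4 Equilibrium Sensing in Stage I

Let $\bar\alpha_j>0$ be the essential supremum of $\alpha_j$, and define

$$J_j(B)=c\,E\min\{\alpha_jB,D(c)\}-s_jB,\qquad B_j^0=\min\{\bar B_j,D(c)/\bar\alpha_j\}.$$

**Theorem 3.** *Let $c<p_m$ and $N\to\infty$. Uniformly over equilibria, operator $j$'s sensing amounts approach the set of maximizers of $J_j$ on $[0,\bar B_j]$, and its expected profit tends to $\max J_j$. If $s_j>cE\alpha_j$, the only maximizer is $0$. If $s_j<cE\alpha_j$, every maximizer is at least $B_j^0$.*

*Proof.* Sensing more than $R_m/s_j$ is dominated, so only a compact set of sensing results matters. Theorem 2(b) holds for all convergent sequences and all equilibria, so its convergence is uniform on that set. Operator $j$'s expected profit therefore converges uniformly to $J_j(B_j)$, whatever the others sense. This gives the first claim. Finally, $J_j(B)\le(cE\alpha_j-s_j)B$, with equality on $[0,B_j^0]$. ∎

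For uniform $\alpha_j$, the cost threshold is $c/2$, as for the monopolist in [1].

## 4 Equilibrium Summary and Numerical Results

**Table 2. Limits of all equilibria as $N\to\infty$**

| | $c\ge p_m$ | $c<p_m$, $x\le x_{th}$ | $c<p_m$, $x>x_{th}$ |
|---|---|---|---|
| Prices | $p^*\le c$ | $c$ | within $[c,p_h]$ |
| Users' expected payment | $R(p^*)$ | $cD(c)$ | $c\tau>cD(c)$ |
| Users' expected payoff | at least $S(c)$ | $S(c)$ | at most $S(c)-\Delta_-(x)$ |

**Observation 1.** The prices $p^*$ and $p_h$ depend on the sensing results and on $G$ only through $X/G$ and $x/G$. All users have the same SNR, and their payoffs are linear in $g_i$.

The scaling and fairness properties of [1] thus survive competition. Its monotonicity property does not.

**Observation 2.** Let $m=1$ and $c<p_m$. In the limit, the marginal price is stochastically nondecreasing in $\alpha_1$, and the bandwidth sold is stochastically nonincreasing.

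This follows from Theorem 2(c), because $p_h$ is nondecreasing in $x$. Table 3 evaluates (3).

**Table 3. Limiting loss for $m=1$ and $x\ge D(c)$ (rounded)**

| Rate model | $c$ | $x_{th}/D(c)$ | $p_h$ | $\Delta_+/S(c)$ |
|---|---|---|---|---|
| High SNR | 0.25 | 0.25 | 0.594 | 14.5% |
| High SNR | 0.50 | 0.50 | 0.837 | 20.1% |
| High SNR | 0.75 | 0.75 | 0.964 | 16.6% |
| Exact | 0.193 | 0.77 | 0.350 | 17.3% |

**Observation 3.** A cost advantage alone does not have this effect. Suppose that all bandwidth is acquired simultaneously and without uncertainty, at possibly different positive unit costs, with $\delta=0$. Then every equilibrium with deterministic amounts is a Cournot outcome with a single market-clearing price.

Indeed, a largest operator earns $\Pi$, and could secure $\Pi$ with only the maximizing quantity $q$. Hence $q=M$ and $\phi=\bar p=P(T)$. Every deviator can secure its Cournot payoff by posting the market-clearing price, so the amounts form a Cournot equilibrium. The difference in our game is that sensed bandwidth is already sunk when the leases are chosen.

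### 4.1 Robustness in Finite Markets

Below the threshold, the conclusion of [1] holds exactly.

**Theorem 4.** *Let $\delta=0$, and fix sensing results with $X<D(c)$ and $x<x_{th}$. For all large $N$, the leasing subgame has a unique equilibrium outcome, even among randomized strategies. Leases are deterministic and the price is $P(T)$. If $x>0$, users are strictly better off than without sensing.*

The proof is in Appendix C. Above the threshold, the shortfall from the competitive payoff is bounded away from zero for every market size.

**Theorem 5.** *Suppose that (B) holds, $c<p_m$ and $x>x_{th}$. There is $\gamma>0$, depending only on $D$, $c$ and $x$, such that $EU\le S(c)-\gamma$ in every equilibrium of the leasing subgame, for all $m$, $N$ and $\delta$.*

*Proof.* If some operator leases with positive probability, Lemma 2 in Appendix B gives $E\phi\ge c$. Otherwise $\phi\ge P(X)\ge p_m>c$. By leasing nothing, operator $j$ secures $x_jE\phi\ge cx_j$, using Lemma 1(ii)–(iii). Summing over $j$ shows that expected total revenue is at least $cET$. Hence $EU\le E[W(Q)-cT]$.

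The concave function $V(q)=W(q)-cq$ attains its maximum $S(c)$ only at $D(c)$. Put $T_1=(D(c)+\tau)/2$. If $T\ge T_1$, then $W(Q)-cT\le V(T)\le V(T_1)<S(c)$.

Suppose that $T<T_1$. The formula $\psi=\max_{0\le t\le1}tP(T-(1-t)M)$ and $M\ge x$ give

$$\phi\ge p':=\psi(x,T_1-x)>\psi(x,\tau-x)=c.$$

The last equality is computed in Step 4 of Appendix B. Thus $Q\le D(p')$, and $W(Q)-cT\le V(Q)\le V(D(p'))<S(c)$. ∎

**Theorem 6.** *Consider the high SNR model with $m=1$ and $\delta=0$. For each $N\ge3$ there is $c\in(0.4,0.5)$ with the following property. The leasing subgames with $x=0$ and with any $x\ge D(c)$ each have exactly one deterministic equilibrium lease profile. Under these profiles, users are strictly worse off when $x\ge D(c)$.*

The proof is in Appendix D.

## 5 The Impact of Spectrum Sensing on the Users

Let $U_N$ be the users' expected payoff in any equilibrium of the full game. Let $U_N^0$ be their expected payoff in any equilibrium of the *baseline* game, in which sensing is banned. Theorem 2 with $x=0$ gives $U_N^0\to S(c)$.

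**Theorem 7.**

*(a) If $\eta(c)\ge1$, then $\liminf(U_N-U_N^0)\ge0$.*

*(b) Let $\eta(c)<1$ and $s_j\ne cE\alpha_j$ for all $j$. If some operator $j$ has*

$$s_j<cE\alpha_j\quad\text{and}\quad\bar\alpha_j\bar B_j>\eta(c)D(c),\tag{4}$$

*then*

$$\liminf(U_N^0-U_N)\ge E\Delta_-(\alpha_jB_j^0)>0.$$

*If no operator satisfies (4), then $U_N-U_N^0\to0$.*

*Proof.* The convergence in Theorem 2 is uniform over the relevant sensing results. Part (a) follows from $p^*\le c$.

Under (4), Theorem 3 gives $x\ge\alpha_jB_j^0-o(1)$. The bound follows because $\Delta_-$ is continuous and nondecreasing. It is positive because $\bar\alpha_jB_j^0>x_{th}$. If (4) fails for every $j$, then $x\le x_{th}+o(1)$, so $\Delta_+(x)\to0$. ∎

In particular, suppose that demand is inelastic at $c$ and that a single cognitive operator has an unlimited band. If $s_1<cE\alpha_1$, then sensing hurts every user in every equilibrium for large $N$, whatever the distribution of $\alpha_1$.

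**Observation 4.** For $m=1$, the limiting loss can exceed 20% of the baseline payoff in the high SNR model. Under Assumption 1 alone, it can be arbitrarily close to 100%.

To see this, take $\bar B_1=\infty$, $\alpha_1=1$ and $s_1<c$. Theorem 3 gives $x\to D(c)$, so the loss is $\Delta_+(D(c))$. The same loss is approached as $s_1\to0$ for any almost surely positive $\alpha_1$, since then $\max J_1\to cD(c)$.

In the high SNR model with $c=1/2$, the price $p_h$ solves $p^2e^{-p}=\frac12e^{-1/2}$. Hence

$$5/6<p_h<0.84,\tag{5}$$

and the fraction lost is $\frac12\big(1-\frac1{2p_h}\big)>\frac15$.

Now take $D(p)=e^{-p^n}$ and $c<1$, and let $n\to\infty$. Then $p_m\to1$, $D(c)\to1$, $S(c)\to1-c$ and $\liminf\tau\ge2-c$. The fraction lost is at least $c-o(1)$, and $c$ can be close to $1$.

**Observation 5.** Sensing can reduce the sum of the users' payoffs and the operators' profits.

The loss bound in Theorem 7(b) does not depend on $s_j$, whereas $\max J_j\to0$ as $s_j\uparrow cE\alpha_j$.

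## 6 Conclusions and Future Work

We have extended the sensing, leasing and pricing game to competing operators. In a large market with inelastic demand, what matters to the users is the largest sensed holding. Up to $\eta(c)D(c)$ it is harmless. Beyond that level, users pay for idle bandwidth, and further entry does not remove the loss. Within our model, this quantity is therefore the largest cap on sensed holdings that always protects them in the limit.

Several questions remain open.

- *Abundant sensing.* We do not cover several cognitive operators whose bands together exceed $D(p_m)$.
- *Exact loss.* For $m\ge2$ we locate the loss only within $[\Delta_-,\Delta_+]$.
- *Existence with continuous amounts.* Equilibria exist for every $\delta>0$. For $\delta=0$ we construct them only in the subgames of Theorems 4 and 6.
- *Other market rules.* We do not treat private sensing results, other rationing rules, or a strategic spectrum owner.

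## Appendix A: Proofs of Lemma 1 and Theorem 1

### Proof of Lemma 1

Put $z=q+K$. While $P(z)>0$, the derivative of $qP(q+K)$ in $q$ is

$$P(z)\Big[1-\frac{q}{z\,\eta(P(z))}\Big].$$

The bracket is strictly decreasing. So the derivative decreases while it is positive, and changes sign only once. If $P(K)>0$, there is thus a unique unconstrained maximizer $q^\circ$.

The inequality $M\le q^\circ$ is the condition in (i), and it gives $\phi=\bar p=P(T)$. If $M>q^\circ$, then $\Pi$ does not depend on $M$, and $R'(\bar p)=K$. If $K=0$, then $\bar p$ is the only maximizer of $H_M$, so $\phi=\bar p$. This proves (i) and the monotonicity of $\phi$ in $M$. The rest of (ii) follows from the maximum theorem and from

$$\psi=\max_{0\le t\le1}tP(tM+K),\qquad P(T)\le\psi\le\phi\le\bar p\le P(K)\quad(\Pi>0).$$

If $M\le D(p_m)$ or $M\le K$, then $\psi\le P(M)$. Hence $H_M(\psi)=\Pi$ and $\phi=\psi$. The case $M\le K$ covers ties for the largest bandwidth, so (iii) follows.

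For (iv), we have $\Pi=H_M(\phi)\ge H_\beta(a)>0$. Since $R(\bar p)\ge\Pi$, the price $\bar p$ is bounded above. The maximizing $t=\Pi/(M\bar p)$ is therefore bounded below. Let $z=tM+K=D(\bar p)\le D(a)$. Lowering $k_j$ by $d$ lowers $tM+K$ by at least $td$, so it raises $\psi$ by at least $t[P(z-td)-P(z)]$. Here $z-td\ge t\beta$, so $|P'|$ is bounded below on the relevant interval.

Finally, $r_j$ rises at least as much as $\psi$. If $k_j=M$ initially, this follows from $\phi\ge\psi$. Otherwise $M$ is unchanged, and it follows from $H_M(p')-H_M(p)\le M(p'-p)$ for $p'\ge p$. ∎

### Proof of Theorem 1

*Existence.* Restrict prices to $[0,\hat p]$, where $\hat p=\max\{p_m,P(\min_jk_j)\}$. Against such prices, a higher price earns no more than $\hat p$.

By [14, Theorem 5], a game on compact intervals with bounded payoffs has a mixed equilibrium under three conditions. Discontinuities must occur only at ties, the sum of payoffs must be upper semicontinuous, and each payoff must be weakly lower semicontinuous in the player's own action. Here total revenue is continuous. Each revenue is continuous at price $0$, and elsewhere is at most its left limit in the operator's own price. So the conditions hold.

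*Ties.* Let $Z_{-j}(p)$ be the other operators' bandwidth priced at most $p$. At price $p$, operator $j$ earns at least

$$p\,E\min\{k_j,(D(p)-Z_{-j}(p))^+\},\tag{6}$$

which is its revenue when served last in ties. Slight undercutting approaches its revenue when served first. Whenever these two sales differ, proportional sharing gives strictly less than being first. Hence (6) is the exact revenue at every positive best response.

*Ordering.* Let $k_i\le k_j$, and let $a$ be the lowest point of $j$'s support. Let $Y$ be the bandwidth of operators other than $i,j$ priced strictly below $a$. Best responses of $j$ at or just above $a$ give

$$\rho_j\le a\,E\min\{1,(D(a)-Y)^+/k_j\}.$$

If $a>0$, operator $i$ approaches at least this per-unit revenue by pricing just below $a$. If $a=0$, then $\rho_j=0$. In both cases $\rho_i\ge\rho_j$.

*The largest operator.* Its per-unit revenue $\rho$ is at least $\psi$ by (6). If $\rho=0$, then $\rho=\psi$. Otherwise all revenues are positive, so the supports have a highest point $u<\infty$. Choose an operator $i$ with an atom at $u$ if there is one. If not, choose one with best responses increasing to $u$. By (6),

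$$\rho\le\rho_i=u\min\Big\{1,\Big(1-\frac{T-D(u)}{k_i}\Big)^+\Big\}\le u\min\Big\{1,\Big(1-\frac{T-D(u)}{M}\Big)^+\Big\}\le\psi.$$

Thus $\rho=\psi$ and $u=\bar p$.

*The floor.* Let $\Pi>0$. A largest operator never prices below $\phi$, because $H_M<\Pi$ there. Since $K<D(\bar p)\le D(\phi)$, every other operator sells out at any price below $\phi$. Its per-unit revenue is therefore at least $\phi$, and so are its prices. This proves (a) and (b).

*Part (c).* Let $k_j<M$, and suppose that $\rho_j>\phi$. Every operator no larger than $j$ then prices at $\rho_j$ or above. Also $\phi<p_m$, by (b) and Lemma 1(i) when $\Pi>0$, and trivially otherwise. So the second condition in (c) implies the third. Under the first or third condition, a largest operator earns $H_M(p)$ at prices $p$ slightly above $\phi$. This exceeds $\Pi$, a contradiction. ∎

## Appendix B: Proof of Theorem 2

Profits in this appendix exclude sensing costs. Call an operator *active* if it leases with positive probability. Let $b$ be the highest point in the supports of the active operators' bandwidths $k_j$, with $b=0$ if none is active. Write $r_i(y)$ for the random value of $r_i$ when $i$ holds $y$ and the others follow their strategies.

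**Lemma 2.** *If $b>0$, some active operator $i$, whose support has highest point $b$, satisfies*

$$(b-y)\,[Er_i(b)-c]\ge y\,E[r_i(y)-r_i(b)]\tag{7}$$

*for all feasible $y<b$, with the right side read as $0$ when $y=0$. In particular, $E\phi\ge Er_i(b)\ge c$.*

*Proof.* Choose an active operator with an atom at $b$ if there is one. Otherwise choose one with best responses increasing to $b$. In the second case, the probability that another active operator is larger tends to zero along these best responses.

The inactive operators hold only sensed bandwidth. By Assumption 2 and Theorem 1(c), operator $i$'s equilibrium profit is therefore $bEr_i(b)-c(b-x_i)$. Holding $y$ secures $yEr_i(y)-c(y-x_i)$, which gives (7). The last claim follows by taking $y=x_i$ and using Lemma 1(ii)–(iii). ∎

**Lemma 3.** *In a price equilibrium, let operator 1 be largest, with price $p_1$. Let every other operator hold at most $\beta$, and put $Y=Z_{-1}$. If $0<\phi<t<\bar p$, then*

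$$\phi/t\le\Pr[p_1\ge t]+\Pr[M+(Y(t)-\beta)^+<D(\phi)].$$

*Proof.* We have $Y(t)>0$ with positive probability, since otherwise operator 1 could earn $H_M(t)>\Pi$. Let $a\le t$ be the least price with $Y(a)=Y(t)$ almost surely.

On $[a,t]$, expression (6) for operator 1 equals $E\min\{pM,R(p)-pY(t)\}$. This is strictly increasing, because $R'>K$ below $\bar p$. So operator 1 puts no mass on $[a,t)$.

At a best response $p\le a$ of another operator $i$, (6) gives

$$\phi\le\rho_i\le t\,\big(\Pr[p_1>p]+\Pr[M+(Y(p)-\beta)^+<D(\phi)]\big).$$

If some $i\ne1$ has an atom at $a$, take $p=a$. Otherwise some $i\neq1$ has best responses $p\uparrow a$, and $\Pr[Y(p)\ne Y(t)]\to0$ along them. Either way the claim follows. ∎

We now prove the theorem. Let $\Lambda$ be the total lease. Profits are nonnegative and total revenue is at most $R_m$. Hence every lease, and also $E\Lambda$, is at most $R_m/c$. In particular, $M$ is bounded.

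*Step 1: entry bounds the floor price.* Some traditional operator has expected profit at most $R_m/N$. Let it deviate to a feasible lease $\varepsilon_N$, where $\varepsilon_N\to0$ and $N\varepsilon_N\to\infty$. Lemma 1 and Theorem 1(a) give

$$E\phi(M+\varepsilon_N,K+\varepsilon_N)\le c+\frac{R_m}{N\varepsilon_N}.$$

For each constant $A$, the function $\min\{\phi,A\}$ is uniformly continuous when $M$ is bounded. Therefore

$$\limsup E\min\{\phi,A\}\le c.\tag{8}$$

*Step 2: active operators are small.* Suppose that $b\to\beta>0$ along a subsequence, and take $i$ from Lemma 2. Since $r_i(b)\le\min\{\phi,R_m/b\}$, Lemma 2 and (8) give $Er_i(b)\to c$. They also give $\Pr[r_i(b)\ge c/2]\ge cb/(2R_m)$.

For large $N$ there is a feasible $y\in[b/2,b)$. By Lemma 1(iv), the right side of (7) is at least a positive constant times $b-y$. Thus $Er_i(b)-c$ is bounded away from zero, a contradiction. Hence $b\to0$.

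*Step 3: the total lease concentrates.* The leases are independent, so $\operatorname{Var}\Lambda\le bE\Lambda\to0$. Along a subsequence, $\Lambda$ tends in probability to a constant $\lambda$. Then $(M,K)\to(x,X-x+\lambda)$. By (8), the floor price $\phi^*$ at this point is at most $c$.

If $\lambda>0$, we claim that $\phi^*=c$. Lemma 2 gives $c\le Er_i(b)$. On the event $\Lambda\ge\lambda/2$, we have $r_i(b)\le\phi$, and $\phi$ is bounded and tends to $\phi^*$. The complementary event has probability $O(b)$ by Chebyshev's inequality. On it, $r_i(b)\le\Pi(b,0)/b=o(1/b)$. Hence $c\le\phi^*$.

By strict monotonicity in $K$, these conditions determine $\lambda$. So the whole sequence converges.

*Step 4: identifying the limit.* First let $c\ge p_m$. If $X<D(c)$, Lemma 1(i) shows that $\lambda=D(c)-X$ and $\phi=\bar p=c$ in the limit. If $X\ge D(c)$, then $\lambda=0$, and under either (A) or (B) we have $\phi=\bar p=\max\{P(X),p_m\}$. Since (1) gives $S(\bar p)\le U\le S(\phi)$, part (a) follows.

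Now let $c<p_m$, and put $\kappa=\tau-\hat x$. We claim that at $(M,K)=(x,\kappa)$,

$$\Pi=c\hat x,\qquad\phi=c,\qquad\bar p=p_h.$$

For $x\le x_{th}$ this is Lemma 1(i). For $x>x_{th}$, we have $\kappa=D(p_h)-c\hat x/p_h=R'(p_h)$. So $p_h$ maximizes $R(p)-p\kappa$, with value $c\hat x=H_x(c)$ and sales $c\hat x/p_h<x$. This proves the claim.

Under (A), $\kappa>0=X-x$. Under (B), $x+\kappa\ge D(c)>X$. In both cases $\lambda=\kappa-(X-x)>0$.

If $x\le x_{th}$, all prices tend to $c$, and (b) and (c) follow. Assume from now on that $x>x_{th}$. By bounded convergence, it suffices to treat deterministic bandwidth profiles with the limits just found, under arbitrary price equilibria.

*Step 5: revenues.* Let $i$ be a largest traditional operator. Only cognitive operators are strictly larger. There is at most one of them under (A), and under (B) they eventually hold less than $D(\phi)$. Thus $\rho_i=\phi$ by Theorem 1(c). Its possible deviations give

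$$p\,\Pr[Z(p)\le D(p)-b]\le\phi\quad\text{for all }p>0.\tag{9}$$

Operators holding more than $b$ have $\rho_j\le\phi$, by Theorem 1(a). Suppose that $k_j\le b$, and let $p\in[\phi,\bar p]$ be a best response of $j$. Define $p'<p$ by $D(p')=D(p)+2b$. Then (6) and (9) give

$$\rho_j\le p\Pr[Z(p)<D(p)+b]\le p\Pr[Z(p')\le D(p')-b]\le\phi\,p/p'.$$

Here $p/p'\to1$ uniformly. So a largest operator earns $\Pi\to c\hat x$, and all others have $\rho_j\to c$ uniformly. This proves the profit claims, and total expected revenue tends to $c\tau$.

*Step 6: the users' payoff.* The marginal price lies in $[\phi,\bar p]$. We have $W(D(c))=S(c)+cD(c)$ and $\frac{d}{dp}W(D(p))=pD'(p)$. Thus (1) yields

$$S(c)-EU=c\,[\tau-D(c)]+\int_c^{p_h}\Pr[P(Q)>p]\;p\,|D'(p)|\,dp+o(1).\tag{10}$$

Fix $p'<p$. For large $N$, the event $P(Q)>p$ implies $Z(p')\le D(p')-b$. By (9), $\limsup\Pr[P(Q)>p]\le c/p$. The integral in (10) therefore lies between $0$ and $c[D(c)-D(p_h)]+o(1)$. This completes (b).

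*Step 7: one cognitive operator.* Let $m=1$, and fix $t\in(c,p_h)$. Operator 1's deviation to $t$ gives

$$t\,E\min\{M,D(t)-Y(t)\}\le\Pi\to c\hat x.$$

Also $\operatorname{Var}Y(t)\le bK\to0$, and $c\hat x/t<x$. Hence, with probability tending to one,

$$M+Y(t)\ge D(t)+\hat x(1-c/t)-o(1).$$

The limit on the right exceeds $D(c)$, because the maximand in (2) increases strictly on $[c,p_h]$. Lemma 3 now gives $\liminf\Pr[p_1\ge t]\ge c/t$.

Operator 1 always sells something, since $K<D(\bar p)$. So $P(Q)\ge p_1$. Together with Step 6, this gives $\Pr[P(Q)>p]\to c/p$ on $(c,p_h)$. Substituting in (10) proves (c). ∎

## Appendix C: Proof of Theorem 4

Take any sequence of equilibria. Appendix B gives $b\to0$ and $ET\to D(c)$. Since $x<x_{th}$, Lemma 1(i) gives $\Gamma>0$ such that all prices equal $P(T)$ whenever $|T-D(c)|\le2\Gamma$ and $M\le x+\Gamma$.

*Leases are deterministic.* Let $\ell\le b$ be the largest diameter of a lease support, attained by operator $j$. Suppose that $\ell>0$. The others' total bandwidth $T_{-j}$ has variance at most $\ell R_m/c$. For large $N$, Bernstein's inequality gives

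$$\Pr[|T_{-j}-D(c)|>\Gamma]\le2e^{-a/\ell}$$

with a constant $a>0$.

Outside this event, $j$'s profit from holding $y\le b$ is $y[P(y+T_{-j})-c]+cx_j$. Its second derivative $2P'+yP''$ is below a negative constant. On the event, the profit is bounded. Take two best responses at least $\ell/2$ apart. Their midpoint gains at least a constant times $\ell^2$, minus $O(e^{-a/\ell})$. This is positive for large $N$, a contradiction.

*Uniqueness.* Put $\chi(T)=(P(T)-c)/|P'(T)|$. The first-order conditions give $k_j=\max\{x_j,\chi(T)\}$, so

$$T=\sum_j\max\{x_j,\chi(T)\}.\tag{11}$$

We have $\chi(D(c))=0$ and $\chi'(D(c))=-1$. Since $X<D(c)$, for large $N$ equation (11) has exactly one solution in a fixed neighborhood of $D(c)$. This solution tends to $D(c)$ from below. If $x>0$, then eventually $x>\chi(T)$, so the solution is strictly larger than without sensing. The price is then strictly lower.

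*Existence.* Consider the profile given by (11). Deviations that keep $T\le D(c)$ are small, so the price remains $P(T)$. Marginal revenue decreases while positive, so the first-order conditions rule these deviations out.

A deviation to $T>D(c)$ makes the deviator larger than every other active operator. By Theorem 1(c) and monotonicity, it then earns at most $c$ per unit. Its profit is at most $cx_j$, which is no improvement. ∎

## Appendix D: Proof of Theorem 6

Normalize $D(p)=e^{-p}$, and let $0.4<c<0.5$ and $N\ge3$.

*Without sensed bandwidth.* By Observation 3, deterministic equilibrium leases form a Cournot equilibrium. Its first-order conditions give equal leases and the price $c+1/(N+1)$.

This profile is an equilibrium. An upward deviator is largest and earns $\Pi$, so it cannot beat its Cournot optimum. After a downward deviation, $M/T\le1/N<0.4<\eta(P(T))$, so the Cournot payoffs still apply. The users receive $e^{-c-1/(N+1)}$.

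*With $x\ge D(c)$: necessary conditions.* Deterministic equilibrium leases must give $\phi>c$. If someone leases, this follows from (7) and Lemma 1(iv). Otherwise $\phi=1$.

At any profile with $\phi>c$, we have $K<D(\phi)<x$. So operator 1 is largest and gains nothing by leasing. By (6), a traditional operator's per-unit revenue at an equilibrium price $p$ is $p\Pr[p_1>p]$. The largest traditional operator can also earn this, so Theorem 1 gives $\rho_j=\phi$ for all of them. Moreover,

$$\phi e^{-\phi}=\bar p^{\,2}e^{-\bar p},\qquad K=(1-\bar p)e^{-\bar p}.$$

Regard $\bar p$ and $K$ as functions of $\phi\in(c,1)$. Differentiation gives $K'=-K/\theta$, where

$$\theta=\frac{\phi(1-\bar p)}{\bar p(1-\phi)},\qquad\theta'=\frac{1-\bar p}{\bar p(1-\phi)^2}-\frac1{\bar p(2-\bar p)}.$$

The equation linking $\phi$ and $\bar p$ gives $\bar p\ge\sqrt\phi$, and also

$$1-\bar p\le\bar p-1-2\ln\bar p=\phi-1-\ln\phi\le\frac{(1-\phi)^2}{2\phi}.$$

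Hence $\theta'\le\frac12\phi^{-3/2}-1<1$ for $\phi\ge0.4$.

Since $\phi>c$, every traditional operator leases a positive amount. The first-order conditions give equal leases and $N(\phi-c)=\theta(\phi)$. This equation has at most one solution. Choose $c=\frac12-\theta(\frac12)/N$, so that the solution is $\phi=\frac12$. Then $\bar p$ satisfies (5). Thus $0.19<\theta(\frac12)<0.2$, and indeed $0.4<c<0.5$.

*Sufficiency.* A traditional operator's deviation to $\phi\le c$ is upward, and is unprofitable by Theorem 1(c). For $\phi>c$, let $L$ be the other traditional operators' total lease. The deviator's profit $(K-L)(\phi-c)$ has derivative

$$K\Big(1-\frac{\phi-c}{\theta}\Big)-L$$

in $\phi$. Since $\theta'<1$, the ratio $(\phi-c)/\theta$ increases until it reaches $1$, and then stays above $1$. Since $K$ decreases, the derivative changes sign only once, from positive to negative. So the profile is an equilibrium.

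*Comparison.* Here $M\ge D(\phi)$, so Lemma 3 gives $\Pr[P(Q)\ge t]\ge\phi/t$ on $(\phi,\bar p)$. Total expected revenue is $\Pi+\phi K$. Integrating as in (10),

$$EU\le S(\phi)-\Pi\,(1-\phi/\bar p)<0.8\,e^{-1/2}.$$

The ratio to the payoff without sensing is less than

$$0.8\exp\Big(\frac1{N+1}-\frac{0.19}N\Big)\le0.8\,e^{0.2}<1.\qquad∎$$
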